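# On the Power of Regression-trained Graph Neural Networks for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for linear programming (LP) are usually trained by regression on a solver's optimal solutions. Existing theory shows that good weights exist, but not that regression selects them, and the regression error need not be small. We prove that regression nevertheless learns to solve LPs, on every instance distribution and for every choice of optimal labels, provided that the predictions of successive layers are averaged. For packing and covering LPs, minimizers of the squared loss reach relative gap $\epsilon$ at depth $\tilde O(1/\epsilon)$. This depends on the sparsity rather than the size of the LP, and is optimal up to logarithmic factors. Without averaging, the standard pipeline can retain a constant gap up to polynomial depth. We also give a constant-width, always-feasible GNN for packing LPs that provably reaches gap $\epsilon$ at depth $\tilde O(1/\epsilon)$ when trained by convex regressions on $\tilde O(1/\epsilon^3)$ instances. A norm-dependent guarantee holds for general LPs.

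## 1 Introduction

Learning to Optimize (L2O) builds solvers from data. For LPs, the common recipe has three steps: label instances with an exact solver, fit a GNN to the labels by least squares, and repair the constraints that the prediction violates.

The supporting theory concerns expressive power. GNNs can approximate solution mappings [3] and simulate interior-point or primal-dual methods [4, 5]. Li et al. [1] unrolled the algorithm of Awerbuch and Khandekar [6] into a constant-width network, GD-Net, which solves packing and covering LPs at depth $\tilde O(1/\epsilon^5)$. In all these theorems the weights are supplied by the proof.

These theorems do not explain the recipe. An unrolled algorithm finds *some* nearly optimal point, whereas the loss asks for *one particular* optimal point. That point may depend on distant coefficients, so a shallow network may be unable to predict it. Indeed, on independent set relaxations, Li et al. report gaps of only 3.5–7% alongside mean squared errors of 0.06–0.14 on labels in $[0,1]$. This suggests the following question:

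*Does regression on optimal solutions produce a good LP solver, even when it cannot predict those solutions?*

### 1.1 Our contribution

We show that the answer is yes if predictions are averaged across layers, and can be no otherwise. The reason is that accumulated constraint violations are bounded by the *decrease* of the loss across layers, rather than by its final value. The total decrease is bounded, so an average of $K$ layers has error of order $1/K$.

**Packing and covering LPs.** We use the normal forms
$$\max\{\mathbf 1^Tx\mid Ax\le \mathbf 1,\ x\ge0\},\qquad \min\{\mathbf 1^Ty\mid A^Ty\ge \mathbf 1,\ y\ge0\}.$$
Here $A\in\mathbb R^{n\times m}$ has no zero row or column, and its nonzero entries lie in $[1,A_{\max}]$. Each row and column has at most $\Delta$ nonzeros. Optimal solutions have entries in $[0,1]$, and the common optimal value satisfies
$$\mathrm{OPT}\ge \max\{1/A_{\max},\ m/(\Delta A_{\max})\}.\tag{1}$$

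**Our results.**

- **General LPs (Theorem 1).** One least-squares fit with four unknowns per layer gives a constant-width GNN whose averaged output converges at rate $1/K$.
- **Any sufficiently expressive architecture (Theorem 2).** For packing and covering LPs, averaging the squared-loss minimizers of depths $1,\dots,K$ gives relative gap $O(\epsilon)$ with
$$K=O\big(\epsilon^{-1}\log(2\Delta A_{\max})\log(\Delta A_{\max}/\epsilon)\big).$$
No algorithm is unrolled. The guarantee transfers to instances of any size with similar local statistics.
- **A small network with provable training (Theorem 3).** For packing LPs, layerwise convex regression trains a constant-width network to gap $\epsilon$ at depth $O(\epsilon^{-1}\log^3(mnA_{\max}/\epsilon))$. For fixed $\epsilon$, polylogarithmically many samples suffice.
- **Failure without averaging (Theorem 4).** With the loss and restoration procedure of [1], a perfectly trained GNN can lose 5% at every depth up to $\Omega(\sqrt m)$. Even on a cycle, every single read-out up to depth $K$ can be at relative distance $\Omega(1/\sqrt K)$ from feasibility.

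### 1.2 Related works

Li et al. [2] extend the expressivity approach to constant depth on structured LPs. Among hand-designed algorithms, Kuhn et al. [7] give size-independent polylogarithmic round bounds with an $\epsilon^{-4}$ dependence. Diakonikolas and Kornowski [8] recently obtained $O(\log n\log(mn/\epsilon)/\epsilon)$ matrix-vector products. We do not improve their running time. Our contribution is that *training* attains the $1/\epsilon$ rate. To our knowledge, no earlier result gives a distribution-free approximation guarantee for regression-trained GNNs on LPs without requiring a small regression error.

Nerem et al. [9] and Wittig et al. [10] prove that GNNs learn algorithms such as Bellman–Ford from designed training sets, assuming small regularized loss. Our sample bound uses the standard uniform-convergence approach to algorithm selection [11].

Several of our tools have precedents. Charging inconsistency to a decrease in loss is central to multicalibration [12]. Martingales of alternating opinions appear in agreement protocols [13], and summing alternate increments is a martingale transform [14]. Entropy telescoping appears in correlation rounding [15]. Theorem 1 combines ideas from minimal-error methods [16] and approachability [17]. The logarithmic feature in Section 4 is related to Cover's portfolio iteration [18] and the linear-log game of [8]. Attaching a loss to every layer is known as deep supervision [19].

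## 2 Least-squares training for general LPs

Throughout, $\mathcal D$ is a finitely supported distribution of LPs, each labeled with an arbitrary optimal solution. It may be a population or a training set, and no bound depends on its support size. For instance-dependent vectors, write
$$\langle u,v\rangle=\mathbb E[u^Tv],\qquad \|u\|^2=\langle u,u\rangle,\qquad |u|=\langle\mathbf 1,u\rangle,\qquad \mathsf{opt}=\mathbb E[\mathrm{OPT}].$$
Scalar functions, division and the product $\circ$ act entrywise. A layer consists of two message-passing rounds on the bipartite graph of variables and constraints.

**Layerwise least squares.** Consider LPs $\max\{c^Tx\mid Ax\le b\}$ with arbitrary signs, labels $x^*$, and optimal dual solutions $y^*$. Set $x^0=0$ and $s^0=s^{-1}=0$. For $k=1,2,\dots$:

1. Choose a linear space of predictors containing $x^{k-1}$, $c$, $A^Ts^{k-1}$ and $A^Ts^{k-2}$. Let $x^k$ minimize $\|x-x^*\|^2$ over this space, and let $\mathcal L_k$ be the minimum.
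2. Set $s^k=\mathrm{ReLU}(s^{k-1}+Ax^k-b)$.

Taking the span of just these four features gives a constant-width GNN with four weights per layer, shared by all nodes and instances.

**Theorem 1.** *Suppose every $A$ has spectral norm at most $\sigma$. Then $\bar x=\frac1K\sum_{k=1}^Kx^k$ satisfies*
$$\|(A\bar x-b)_+\|\le\frac{\sigma\sqrt{\mathcal L_1-\mathcal L_{K+1}}}{K}\le\frac{\sigma\|x^*\|}{K},\qquad \mathbb E\big|c^T\bar x-\mathrm{OPT}\big|\le\frac{2\sigma\|x^*\|\|y^*\|}{K}.$$

The norms here can be polynomially large. For packing and covering LPs, we next replace them by logarithms.

## 3 Optimal regressors for packing and covering LPs

**Views.** Let $\mathrm{view}_0(v)$ record which side of the graph contains $v$. Let $\mathrm{view}_{r+1}(v)$ consist of $\mathrm{view}_r(v)$ and the multiset of pairs (edge coefficient, $\mathrm{view}_r(u)$) over neighbors $u$ of $v$. The output of a $k$-layer GNN at $v$ is a function of $\mathrm{view}_{2k}(v)$. Conversely, on a finite set of instances, sufficiently wide GNNs realize every such function by injective aggregation [20].

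The squared-loss minimizer among $k$-layer GNNs is therefore
$$x_j^k=\mathbb E[x_j^*\mid \mathrm{view}_{2k}(j)].$$
The average runs over all instance-variable pairs with that view, weighted by the probability of the instance. For covering LPs, define $y_i^k$ in the same way. A sufficiently wide network with one read-out per layer produces all these predictors when it minimizes the sum of its losses.

**Averaging.** Fix $\epsilon\in(0,1/10]$ and put $t=\lceil\log_2(2\Delta^3A_{\max}/\epsilon)\rceil$. For covering, use the mean $\bar y=\frac1K\sum_{k=1}^K y^k$. For packing, use a trimmed mean: $\tilde x_j$ is $1/K$ times the sum of $x_j^1,\dots,x_j^K$ with the $18t$ largest values omitted.

**Feasibility restoration.** The procedure of [1] clips the vector to $[0,1]$. It then visits the constraints in order and divides the variables of each violated constraint by its left-hand side. We also allow *hard restoration*, which takes one layer: after clipping, every variable in a violated constraint is set to $0$ for packing, or to $1$ for covering.

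**Theorem 2.** *Let $K\ge18t(1+\ln(\Delta A_{\max}))/\epsilon$. Apply either restoration procedure to $(1-2\epsilon)\tilde x$ and to $(1+2\epsilon)\bar y$. For every $\mathcal D$, the resulting feasible solutions $\hat x$ and $\hat y$ satisfy*
$$|\hat x|\ge(1-4\epsilon)\,\mathsf{opt},\qquad |\hat y|\le(1+3\epsilon)\,\mathsf{opt}.$$

**Remark 1.** Exact minimization is unnecessary. Suppose the read-outs take values in $[0,1]$ and each has loss within $\epsilon^3\mathsf{opt}/(\Delta^6A_{\max}^2)$ of the minimum. With scaling factors $1\mp4\epsilon$, the relative gaps remain $O(\epsilon)$.

**Generalization to larger instances.** The *view law* of $\mathcal D$ is the law of $\mathrm{view}_{2K+2}$ over all instance-node pairs, weighted as above. Set the read-outs to zero on unseen views.

**Corollary 1.** *Let $\mathcal D'$ be a distribution of packing LPs of any sizes whose view law is within total variation distance $\epsilon/(2\Delta^2A_{\max})$ of that of $\mathcal D$. With hard restoration, the network trained on $\mathcal D$ achieves at least $1-9\epsilon$ times the expected optimum on $\mathcal D'$.*

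## 4 Design of packing Avg-Net

Theorem 2 bounds neither the width nor the cost of training. We now bound both, using a network that we call Avg-Net. Like GD-Net, it has exponential constraint weights and a learned multiplicative update.

**Architecture.** Suppose $m,n\le N$ and $K\ge9$. Put
$$M=NA_{\max}K,\qquad L=\ln M,\qquad \eta=1/(2\lceil7L\rceil).$$

- Initialize $x^0=M^{-2}\mathbf 1$ and $y^1=M^{-1}\mathbf 1$.
- For $k=1,\dots,K$, compute
$$w^k=A^Ty^k,\qquad x^k=\min(x^{k-1},1)\circ\exp\Big(\sum_{a=1}^d\theta_a^kg_a^k\Big),$$
$$u^k=x^k/w^k,\qquad y^{k+1}=y^k\circ\exp\big(\eta(Au^k-\mathbf 1)\big)+M^{-1}\mathbf 1.$$
- Output $x^{final}=(K+2L/\eta)^{-1}\sum_{k=1}^Ku^k$.

The first feature is $g_1^k=(\ln w^k)/(2L)$. The others are arbitrary node features in $[-1,1]$, and $d=1$ is allowed. The learnable weights satisfy $\|\theta^k\|_1\le\eta$.

**Network training.** Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$ and $\mathrm{KL}(u,v)=\mathbb E\sum_j\mathrm{kl}(u_j,v_j)$. We train the layers in order. Layer $k$ minimizes the Poisson regression loss $\mathrm{KL}(x^*,x^k)$, which is convex in $\theta^k$. Its gradient has entries $\gamma_a^k=\langle g_a^k,x^k-x^*\rangle$. Call the layer *fitted* if
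$$\gamma^k\cdot\theta^k+\eta\|\gamma^k\|_\infty\le\mathsf{opt}/K.\tag{2}$$
At an exact minimizer, the left side is zero.

**Theorem 3.** *The output of Avg-Net is feasible for every instance and all admissible weights. If every layer is fitted to $\mathcal D$, then*
$$|x^{final}|\ge\big(1-O(L^3/K)\big)\,\mathsf{opt}.$$

**Corollary 2.** *Fix $d=O(1)$ and efficiently computable feature maps. There is a depth $K=O(\epsilon^{-1}\log^3(NA_{\max}/\epsilon))$ with the following property. Given $O((KL+\ln(1/\delta))/\epsilon^2)$ independent labeled instances from any distribution, layerwise regression runs in polynomial time. With probability at least $1-\delta$, the trained network has expected relative gap at most $2\epsilon$ on a fresh instance.*

## 5 Limits of a single read-out

In this section, $x^k$ again denotes the squared-loss minimizer of Section 3.

**Theorem 4.** *For every $K\ge1$, the following hold.*

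*(a) There is a distribution of packing LPs with unique optima and $m,n,A_{\max}=O(K^2)$ such that, for every $1\le k\le K$ and $\lambda\in(0,1]$, applying the restoration of [1] to $\lambda x^k$ gives expected value at most $0.95\,\mathsf{opt}$.*

*(b) There is a distribution with $\Delta=2$ and $A_{\max}\le5/4$ such that, for every $1\le k\le K$, the expected $\ell_1$-distance from $x^k$ to the feasible region is at least $\mathsf{opt}/(12\sqrt{K+1})$.*

By Theorem 2, averaging reaches a 1% gap in case (a) with $O(\log^2K)$ layers. In case (b), it reaches gap $O(\log K/K)$ with $K$ layers.

**Remark 2.** The rate $1/K$ cannot be improved, by a standard symmetry argument. Take the constraints $x_j+x_{j+1}\le1$ on a path of $2K+5$ variables, so that $\mathrm{OPT}=K+3$. Two adjacent central variables have the same $\mathrm{view}_{2K}$. A $K$-layer GNN with feasible output gives both a value of at most $1/2$. One of them has odd index, and all other variables can be grouped into $K+2$ adjacent pairs. The relative gap is therefore at least $1/(2K+6)$.

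## 6 Conclusion

Regression can learn a nearly optimal LP solver without learning the solver's labels. Averaging across layers makes this work on every distribution, at a depth that is optimal up to logarithmic factors for packing and covering LPs. Our results are theoretical, and three questions remain open:

1. Does end-to-end gradient training of a small network enjoy the guarantee of layerwise training?
2. Does Theorem 3 have an analogue for covering LPs, or for the squared loss?
3. Does averaging across layers help when the labels are integer solutions?

## A Proof of Theorem 1

Put $e^k=x^k-x^*$ and $v^k=s^k-s^{k-1}$. The residual $e^k$ is orthogonal to every feature of layer $k$. Wherever $s_i^k>0$, we have $v_i^k=(Ax^k-b)_i\le(Ae^k)_i$. Hence
$$\langle s^k,v^k\rangle\le\langle A^Ts^k,e^k\rangle=\langle A^Tv^k,e^k\rangle=\langle A^Tv^k,e^k-e^{k+1}\rangle\le\tfrac12\|v^k\|^2+\tfrac{\sigma^2}2\|e^k-e^{k+1}\|^2.$$
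The left side equals $\frac12(\|s^k\|^2-\|s^{k-1}\|^2+\|v^k\|^2)$. Since $x^k$ is a feature of layer $k+1$, Pythagoras gives $\|e^k-e^{k+1}\|^2=\mathcal L_k-\mathcal L_{k+1}$. Summing over $k$,
$$\|s^K\|^2\le\sigma^2(\mathcal L_1-\mathcal L_{K+1}).$$
The first claim follows from $K(A\bar x-b)\le s^K$ and $\mathcal L_1\le\|x^*\|^2$.

Since $c$ is always a feature, $c^T\bar x-\mathrm{OPT}$ has mean zero. Its mean absolute value is thus twice the mean of its positive part. By duality, it equals $y^{*T}(A\bar x-b)$ with $y^*\ge0$. Cauchy–Schwarz gives the second claim. □

## B Proof of Theorem 2

### B.1 Opinions along an edge

We treat both problems at once. An edge $e$ joins a constraint $r$ to a variable $v$ and has coefficient $a_e$. Give each constraint, variable and edge the probability of its instance as a weight. After normalization, this defines three finite probability spaces.

Let $\mathcal G_k$ partition the constraints by $\mathrm{view}_{2k-1}$. Define successively finer partitions of the edges by
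$$\mathcal E_{2k-1}:\ (a_e,\mathrm{view}_{2k-1}(r),\mathrm{view}_{2k-2}(v)),\qquad \mathcal E_{2k}:\ (a_e,\mathrm{view}_{2k-1}(r),\mathrm{view}_{2k}(v)).$$

**Lemma 1.** *For every edge function $\phi$ and every variable function $\psi$,*
$$\mathbb E\Big[\sum_{e\ni r}\phi_e\,\Big|\,\mathcal G_k\Big]=\sum_{e\ni r}\mathbb E[\phi\mid\mathcal E_{2k-1}]_e,\qquad \mathbb E[a_e\psi(v)\mid\mathcal E_{2k}]=a_e\,\mathbb E[\psi\mid\mathrm{view}_{2k}(v)].$$

*Proof.* Fix a class of $\mathcal G_k$ with total weight $W$. Each edge type $(a_e,\mathrm{view}_{2k-2}(v))$ occurs the same number $\nu$ of times at every constraint in this class. These edges form one class of $\mathcal E_{2k-1}$, of weight $\nu W$. On both sides of the first identity, they contribute their weighted sum of $\phi$ divided by $W$.

Likewise, all variables with a given $\mathrm{view}_{2k}$ have equally many edges of each type $(a_e,\mathrm{view}_{2k-1}(r))$. Averaging $\psi$ over such edges is therefore the same as averaging over the variables. □

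Let $z_e\ge0$ be an edge function with $\sum_{e\ni r}z_e\le1$ for every $r$. Define the constraint's and the variable's opinions about $z$ by
$$p^k=\mathbb E[z\mid\mathcal E_{2k-1}],\qquad q^k=\mathbb E[z\mid\mathcal E_{2k}].$$
The sequence $p^1,q^1,p^2,q^2,\dots$ is a martingale. For a constraint $r$, put
$$P_k=\sum_{e\ni r}p_e^k,\qquad Q_k=\sum_{e\ni r}q_e^k,\qquad I_k=\sum_{e\ni r}\mathrm{kl}(q_e^k,p_e^k),\qquad H_k=\sum_{e\ni r}h(p_e^k),$$
where $h(p)=p-p\ln p$. An edge with $p_e^k=0$ also has $q_e^k=0$ and contributes nothing.

By Lemma 1, $P_k\le1$ and $\mathbb E[Q_k\mid\mathcal G_k]=P_k$. Since $h$ is concave and increasing on $[0,1]$,
$$0\le H_k\le\Lambda:=1+\ln\Delta.$$
We have $h(q)=h(p)+h'(p)(q-p)-\mathrm{kl}(q,p)$, and Jensen's inequality gives $\mathbb E[h(p^{k+1})\mid\mathcal E_{2k}]\le h(q^k)$. Condition on $\mathcal E_{2k-1}$ and apply Lemma 1 to obtain
$$\mathbb E[H_{k+1}+I_k\mid\mathcal G_k]\le H_k.\tag{3}$$

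**Lemma 2.** *Let $X_k$ be $\mathcal G_{k+1}$-measurable, with $X_k\le1$, $\mathbb E[X_k\mid\mathcal G_k]\le0$, and $\min(X_k^2,|X_k|)\le3I_k$. Then*
$$\Pr\Big[\sum_{k=1}^KX_k\ge8t\Lambda\Big]\le2^{-t}.$$

*Proof.* Let $\Phi(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. Its derivative is 1-Lipschitz and lies in $[0,1]$, so
$$\Phi(s+X)\le\Phi(s)+\Phi'(s)X+\min(X^2,|X|).$$
Start at any stopping time $\tau$, and put $S_k=X_\tau+\dots+X_{k-1}$. By (3), $\Phi(S_k)+3H_k$ is a nonnegative supermartingale with initial value at most $3\Lambda$. If $S_k\ge7\Lambda$, its value is at least $6\Lambda$. So $S_k$ reaches $7\Lambda$ with conditional probability at most $1/2$.

At the first such time, $S_k<8\Lambda$. Restart there. A total of $8t\Lambda$ requires $t$ successive crossings, which proves the claim. □

We will check the last hypothesis of Lemma 2 using the standard inequality
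$$\mathrm{kl}(1+u,1)\ge\frac{u^2}{2+2u/3}\ge\frac13\min(u^2,|u|)\qquad(u\ge-1).\tag{4}$$

Our choice of $K$ ensures $8t\Lambda\le\epsilon K$. Clipping preserves satisfied constraints. After clipping, both restoration procedures keep all values in $[0,1]$ and change only variables of initially violated constraints. Each such constraint therefore costs at most $\Delta$ in the objective.

### B.2 Covering LPs

Take $z_{ij}=A_{ij}y_i^*/(A^Ty^*)_j$. These values sum to one at each constraint, so $P_k=1$. Also $z_{ij}\le A_{ij}y_i^*$, so Lemma 1 gives $q_{ij}^k\le A_{ij}y_i^k$.

Put $X_k=1-Q_k$. The log-sum inequality gives $\mathrm{kl}(Q_k,1)\le I_k$, so Lemma 2 applies by (4). Outside a $2^{-t}$ fraction of the constraints,
$$(A^T\bar y)_j\ge\frac1K\sum_kQ_k\ge1-\epsilon.$$
These constraints are satisfied by $(1+2\epsilon)\bar y$. Restoration never divides by zero, since $\bar y_i>0$ whenever $y_i^*>0$. As $|\bar y|=\mathsf{opt}$, (1) gives
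$$|\hat y|\le(1+2\epsilon)\mathsf{opt}+2^{-t}\Delta\,\mathbb E[m]\le(1+3\epsilon)\mathsf{opt}.$$

### B.3 Packing LPs

Take $z_{ij}=(1-\epsilon)A_{ij}x_j^*+\epsilon/\Delta$. By Lemma 1, $q_{ij}^k\ge(1-\epsilon)A_{ij}x_j^k$. Put
$$X_k=\sum_{e\ni r}\big(\min(q_e^k,2p_e^k)-p_e^k\big).$$
Then $X_k\le1$ and $\mathbb E[X_k\mid\mathcal G_k]\le0$. By Cauchy–Schwarz and (4),
$$X_k^2\le P_k\sum_{e\ni r}p_e^k\min\big\{(q_e^k/p_e^k-1)^2,1\big\}\le3I_k.$$
So Lemma 2 applies.

**Jumps are few.** Say that $e$ *jumps* at $k$ if $q_e^k>2p_e^k$. Let $\rho_1,\rho_2,\dots$ be the successive ratios of the martingale $p^1,q^1,\dots,q^K$, whose values lie in $[\epsilon/\Delta,1]$. The product $Z=\prod_s(1+\rho_s)/2$ has mean one. Each factor is at least $\sqrt{\rho_s}$, and at least $\sqrt{9\rho_s/8}$ at a jump. More than $18t$ jumps would give
$$Z\ge\sqrt{\epsilon/\Delta}\,(9/8)^{9t}\ge2^{-t/2}\,2^{3t/2}=2^t.$$
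By Markov's inequality, this occurs on at most a $2^{-t}$ fraction of the edges.

**Most rows are satisfied.** Call a row *good* if $\sum_kX_k<8t\Lambda$ and each of its edges jumps at most $18t$ times. Omitting the $18t$ largest predictions removes at least as much as omitting the jumps. Hence a good row $i$ satisfies
$$(1-\epsilon)K(A\tilde x)_i\le\sum_k\sum_{e\ni i}\min(q_e^k,2p_e^k)=\sum_k(P_k+X_k)\le(1+\epsilon)K.$$
It is therefore satisfied by $(1-2\epsilon)\tilde x$.

An instance has at most $\Delta m$ rows and at most $\Delta m$ edges. The expected number of bad rows is thus at most $2^{1-t}\Delta\,\mathbb E[m]$. By (1), restoration costs at most $2^{1-t}\Delta^3A_{\max}\mathsf{opt}\le\epsilon\,\mathsf{opt}$.

**Trimming is cheap.** On the space of variables, $(x_j^k)_k$ is a martingale in $[0,1]$ with mean $\mu=\mathsf{opt}/\mathbb E[m]\ge1/(\Delta A_{\max})$. Doob's maximal inequality gives
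$$\mathbb E\max_kx_j^k\le\int_0^1\min(1,\mu/\lambda)\,d\lambda=\mu\big(1+\ln(1/\mu)\big).$$
Trimming therefore costs at most $(18t/K)(1+\ln(\Delta A_{\max}))\mathsf{opt}\le\epsilon\,\mathsf{opt}$. Altogether,
$$|\hat x|\ge\big((1-2\epsilon)(1-\epsilon)-\epsilon\big)\mathsf{opt}\ge(1-4\epsilon)\mathsf{opt}.\qquad\square$$

### B.4 Proofs of Remark 1 and Corollary 1

For Remark 1, the excess loss of a read-out equals its squared distance from the minimizer. Both kinds of average change by at most the mean absolute change of their arguments. So the averaged vector obeys the same squared-distance bound.

By Markov's inequality, the expected number of its entries that change by more than $\epsilon/(\Delta^2A_{\max})$ is at most $\epsilon\,\mathsf{opt}/\Delta^2$. Declare all constraints containing these entries bad, at a cost of $O(\epsilon)\mathsf{opt}$. Every other constraint changes by at most $\epsilon$, which the factors $1\mp4\epsilon$ absorb. By (1) and $n\le\Delta m$, the remaining entries change the objective by $O(\epsilon)\mathsf{opt}$.

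For Corollary 1, attach optimal dual labels to $\mathcal D$ and form both $\hat x$ and $\hat y$. With hard restoration, they are feasible on every instance and are $[0,1]$-valued functions of $\mathrm{view}_{2K+2}$. Put $o=\mathsf{opt}/\mathbb E[m+n]\ge1/(2\Delta^2A_{\max})$. Passing to $\mathcal D'$ changes each objective per node by at most $\epsilon o$.

Under $\mathcal D'$, the packing value per node is thus at least $(1-5\epsilon)o$. By weak duality, the optimum per node is at most $(1+4\epsilon)o$. Their ratio is at least $1-9\epsilon$. □

## C Proof of Theorem 3

### C.1 Feasibility

We show by induction that, on every instance,
$$1/M\le y_i^k\le e^2N+k/M\le M,\qquad (Au^k)_i\le13L.\tag{5}$$

Assume the bounds on $y^1,\dots,y^k$. Up to layer $k$, the entries of $w$ lie in $[1/M,M^2]$, so all features lie in $[-1,1]$ and all entries of $x$ are at most $e^\eta$. In one layer, $x$ grows and $y$ shrinks by a factor of at most $e^\eta$. Hence $u$ grows by a factor of at most $e^{2\eta}$. Moreover,
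$$y_i^k(Au^k)_i=\sum_j\frac{A_{ij}y_i^k}{w_j^k}x_j^k\le\mathbf 1^Tx^k\le eN.\tag{6}$$
Since $\mathbf 1^Tx^1\le eN/M^2$, this also gives $Au^1\le\mathbf 1$.

Put $a=(Au^k)_i$ and $s=1/(2\eta)$, which is an integer. If $k\le s+1$, then $a\le e$. Otherwise, row $i$ had load at least $a/e$ in each of the previous $s$ layers, so
$$\eta s(a/e-1)\le\ln(y_i^k/y_i^{k-s})\le2L.$$
In both cases $a\le e(4L+1)\le13L$, and so $\eta a\le1$.

If $y_i^k\ge eN$, then (6) gives $a\le1$, and $y_i$ grows by at most $1/M$. Otherwise $y_i^{k+1}\le e^2N+1/M$. This proves (5), including the bound on $y^{K+1}$.

Finally,
$$\eta\sum_k\big((Au^k)_i-1\big)\le\ln(y_i^{K+1}/y_i^1)\le2L.$$
Thus $Ax^{final}\le\mathbf 1$.

### C.2 What regression guarantees

Put $D_k=\mathrm{KL}(x^*,x^{k-1})-\mathrm{KL}(x^*,x^k)+\mathsf{opt}/K$. By (1) and $x^*\le\mathbf 1$, the initial loss is at most $2L\,\mathsf{opt}$. Hence
$$\sum_kD_k+\mathrm{KL}(x^*,x^K)\le3L\,\mathsf{opt}.\tag{7}$$

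Let $z=\min(x^{k-1},1)$. Since $x^*\le\mathbf 1$, replacing $x^{k-1}$ by $z$ lowers the loss by at least $\mathrm{KL}(z,x^{k-1})$. Direct expansion gives
$$\mathrm{KL}(x^*,z)-\mathrm{KL}(x^*,x^k)=\mathrm{KL}(x^k,z)-\gamma^k\cdot\theta^k.$$
By (2),
$$D_k\ge\mathrm{KL}(z,x^{k-1})+\mathrm{KL}(x^k,z)+\eta\|\gamma^k\|_\infty\ge0.$$
Using $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, we obtain
$$\big\|\sqrt{x^k}-\sqrt{x^{k-1}}\big\|^2\le2D_k,\qquad \langle x^k-x^*,\ln w^k\rangle\le2LD_k/\eta.\tag{8}$$
Also, (7) and $\mathrm{kl}(a,b)\ge b/2-a\ln2$ give $|x^K|\le7L\,\mathsf{opt}$.

### C.3 The objective

Define
$$G_k=|x^k|-|y^k|,\qquad E_k=\langle x^k,\ 1/w^k-1+\ln w^k\rangle\ge0.$$
Feasibility of the labels gives $\langle x^*,\ln w^k\rangle\le\langle x^*,w^k-\mathbf 1\rangle\le|y^k|-\mathsf{opt}$. By (8),
$$|u^k|=E_k+|x^k|-\langle x^k,\ln w^k\rangle\ge\mathsf{opt}+G_k+E_k-2LD_k/\eta.\tag{9}$$

It remains to bound $\sum_k(G_k+E_k)$ from below. Put $r=Au^k-\mathbf 1$ and $V_k=\langle y^k,r\circ r\rangle$. Note that $\langle y^k,r\rangle=G_k$. By (5), the entries of $\eta r$ lie in $[-1,1]$, so
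$$|y^{k+1}|-|y^k|\le\eta G_k+\eta^2V_k+N/M.$$
Jensen's inequality with the weights $A_{ij}y_i^k/w_j^k$ gives
$$J_k:=\langle x^k,\ln w^{k+1}-\ln w^k\rangle\ge\eta\langle y^k\circ Au^k,r\rangle=\eta(G_k+V_k).$$
Eliminate $V_k$ and sum over $k$. Since $|y^1|+KN/M\le2\,\mathsf{opt}$,
$$(1-\eta)\sum_kG_k\ge-2\,\mathsf{opt}/\eta-\sum_kJ_k.\tag{10}$$

Summation by parts gives
$$\sum_kJ_k=\langle x^K,\ln w^{K+1}\rangle-\langle x^0,\ln w^1\rangle-\sum_k\langle x^k-x^{k-1},\ln w^k\rangle.$$
The first two terms total at most $15L^2\mathsf{opt}$.

For the last sum we use two facts. First, $x^{k-1}\le e^{2\eta}x^k$, so $(\sqrt{x^k}+\sqrt{x^{k-1}})^2\le5x^k$. Second,
$$\xi^2\le3L(e^{-\xi}-1+\xi)\qquad(\xi\le2L),$$
because $e^{-\xi}-1+\xi\ge\xi^2/(2+\xi_+)$ and $L\ge2$. Cauchy–Schwarz and (8) now give
$$-\langle x^k-x^{k-1},\ln w^k\rangle\le\sqrt{2D_k\cdot15LE_k}\le E_k/2+15LD_k.$$
By (7), it follows that $\sum_kJ_k\le60L^2\mathsf{opt}+\frac12\sum_kE_k$.

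As $1-\eta\ge1/2$, (10) yields $\sum_k(G_k+E_k)\ge-O(L^2)\mathsf{opt}$. Summing (9) and using (7) gives
$$\sum_k|u^k|\ge\big(K-O(L^3)\big)\mathsf{opt}.$$
Dividing by $K+2L/\eta=K+O(L^2)$ completes the proof. □

### C.4 Proof of Corollary 2

Weight the sampled instances in proportion to $1/\mathrm{OPT}$. For a suitable $K$, Theorem 3 then bounds their mean relative gap by $\epsilon$.

Round an exact minimizer $\theta^k$ toward zero, to multiples of $1/(3dM)$. This changes $\gamma^k$ by at most $N/M$ in each coordinate, and $\|\gamma^k\|_\infty\le2N$. The left side of (2) therefore grows by at most $(2\eta+2/3)N/M\le\mathsf{opt}/K$. So this grid contains fitted weights, and for constant $d$ even exhaustive search finds them in polynomial time.

The grid defines $\exp(O(KL))$ networks. Each has relative gap in $[0,1]$ on every instance. Hoeffding's inequality and a union bound finish the proof. □

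## D Proof of Theorem 4

### D.1 Part (a)

**The instances.** There is one variable $x_0$ with the constraint $2x_0\le1$. For each $\ell=2,\dots,K+1$, add a gadget with variables $v_0,\dots,v_\ell$ and put $W_\ell=10K^2+\ell$. Let $\omega_0=1/2$ and $\omega_1=\dots=\omega_{\ell-1}=1$. Choose $\omega_\ell\in\{1,1/4\}$ uniformly, independently for each gadget. Writing $\tau_s=2W_\ell v_s/\omega_s$, the gadget's constraints are
$$x_0+(\tau_0+\tau_1)/2\le1,\qquad \tau_s+\tau_{s+1}\le1\quad(1\le s<\ell).$$
Call the first one its *hub row*. List all hub rows before the other rows.

**The optimum.** Suppose a feasible solution has $x_0=1/2-\beta$. We can raise $x_0$ to $1/2$ by lowering each $\tau_0+\tau_1$ by at most $2\beta$. This gains at least
$$\beta\Big(1-\sum_\ell1/W_\ell\Big)\ge0.9\beta.\tag{11}$$
Thus $x_0^*=1/2$, and $\mathrm{OPT}\le1/2+\sum_\ell(\ell+1)/(2W_\ell)\le0.65$.

Each gadget is now the independent set LP of a path with weights $\omega$, whose polytope is integral. Its unique heaviest independent set is the parity class containing $v_\ell$ if $\omega_\ell=1$, and the other parity class if $\omega_\ell=1/4$. So $(\tau_0^*,\tau_1^*)$ equals $(0,1)$ or $(1,0)$ with equal probability.

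**The predictions.** Fix $k$ and consider the gadget with $\ell=k+1$. Its hub row has coefficients $1,2W_\ell,W_\ell$. The views of $v_0$ and $v_1$ therefore identify these variables. The view of $x_0$ identifies it too, so its prediction is $1/2$.

The gadget's last row is at distance $2k-1$ from $v_1$. Its coefficients are $\{2W_\ell,8W_\ell\}$ exactly when $\omega_\ell=1/4$, and no other row has this pair. So $v_1$ predicts its label exactly. That row is at distance $2k+1$ from $v_0$, whose view is independent of $\omega_\ell$. So $v_0$ predicts $\tau_0=1/2$.

With probability $1/2$, the prediction of $\tau_1$ is $1$. Let $\xi\le\lambda/2$ be the value of $x_0$ when restoration reaches this hub row. Afterwards,
$$x_0\le\frac{\xi}{\xi+3\lambda/4}\le\frac25.$$
By (11), the expected loss is at least $0.045\ge0.05\,\mathsf{opt}$.

### D.2 Part (b)

Take a cycle of $\ell=2K+2$ variables with constraints $a_sx_s+a_{s+1}x_{s+1}\le1$. Draw independent uniform signs $\sigma_s$. Set $a_s=1$ if $\sigma_s=1$, and $a_s=1+1/\ell$ otherwise.

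This is the independent set LP of an even cycle with weights $1/a_s$. Both parity classes weigh more than $\ell/2-1$, so the heavier one is optimal. Use it as the label, and use the average of the two in a tie.

The view of variable $s$ depends only on $\sigma_{s-k},\dots,\sigma_{s+k}$, and determines these signs up to reflection. Hence
$$a_sx_s^k=F\Big(\sum_{r=-k}^k(-1)^r\sigma_{s+r}\Big),\qquad F(b)=\Pr[Z+b>0]+\tfrac12\Pr[Z+b=0],$$
where $Z$ is a sum of $\ell-2k-1$ independent signs.

Since $F(-b)=1-F(b)$, the load of a row is $1+F(S+\alpha)-F(S+\beta)$. Here $S$ is the signed sum of the $2k$ signs seen by both of its variables, and $\alpha,\beta$ are two further independent signs.

With probability $1/4$, we have $\alpha=1$ and $\beta=-1$. The violation is then
$$\tfrac12\Pr[Z+S=1\mid S]+\tfrac12\Pr[Z+S=-1\mid S].$$
Its mean over $S$ is the probability that $\ell$ independent signs sum to zero, namely $2^{-\ell}\binom{\ell}{\ell/2}\ge1/\sqrt{2\ell}$. The expected total violation is therefore at least $\ell/(4\sqrt{2\ell})$.

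Every column sum is at most $3$, so the $\ell_1$-distance to feasibility is at least one third of the total violation. Since $\mathsf{opt}\le\ell/2$, the expected distance is at least $\mathsf{opt}/(6\sqrt{2\ell})=\mathsf{opt}/(12\sqrt{K+1})$. □
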